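\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\pf{\noindent{\bf Proof. }}
\def\epf{\hfill$\Box$\medskip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf A short proof of the Du--Xue theorem on the Moore--Penrose inverse of stably perturbed closed operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a densely defined closed operator between Hilbert spaces with bounded Moore--Penrose inverse $T^\dag$. Let $\bar T=T+\delta T$ be a stable perturbation of $T$, with $\delta T$ bounded for the graph norm of $T$ and $I+\delta TT^\dag$ invertible. We give a short, self-contained proof of Du and Xue's expression for $\bar T^\dag$ and of their bounds for $\|\bar T^\dag\|$ and $\|\bar T^\dag-T^\dag\|$. One orthogonal splitting yields the closedness of the range of $\bar T$, the expression, and a sharper form of the first bound. It also shows that one factor in the expression is redundant.
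\end{abstract}

\section{Introduction}

Let $T$ be an operator with a generalized inverse $T^+$. Following Chen and Xue \cite{CX1}, one says that a perturbation $\bar T=T+\delta T$ is stable when $R(\bar T)$ meets $\ker T^+$ only in $0$. This condition plays the part that preservation of rank plays for matrices. For bounded operators on Hilbert spaces, with $T^+=T^\dag$ bounded, a stable perturbation with $\|T^\dag\|\|\delta T\|<1$ satisfies
$$
\|\bar T^\dag\|\le\frac{\|T^\dag\|}{1-\|T^\dag\|\|\delta T\|},\qquad
\|\bar T^\dag-T^\dag\|\le\frac{1+\sqrt5}{2}\|\bar T^\dag\|\|T^\dag\|\|\delta T\|;
$$
see Wedin \cite{W} for matrices and Xue and Chen \cite{XC} for operators.

Closed operators with $T$-bounded perturbations were studied in \cite{WZ,HZ,HM,DX1}. In \cite[Theorems 3.1 and 3.2]{DX}, Du and Xue treated stable $T$-bounded perturbations of any size for which $T^\dag$ is bounded, $\bar T$ is closed and $I+\delta TT^\dag$ is invertible. They expressed $\bar T^\dag$ through $G=T^\dag(I+\delta TT^\dag)^{-1}$ and gave analogues of the two bounds above. Their proof of the expression rests on three earlier results: a characterization of stable perturbations \cite{DX1}, a formula for bounded operators \cite{CX2} applied in the graph norm, and a reverse order law for closed operators, which leads back to the original norm. Their bound for the difference also uses two results of \cite{XC}.

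The shortest earlier route we know to an expression of this type is that of Huang and Zhai \cite{HZ}, as presented in \cite[Section 2]{HM} for small perturbations. One proves that $G$ is a bounded generalized inverse of $\bar T$ and that $R(\bar T)$ is closed. One then verifies $\bar T^\dag=P_{(\ker\bar T)^\perp}GP_{R(\bar T)}$, and finally computes the orthogonal projections from oblique ones.

How much of this is needed? We show that the single relation $\bar TG\bar T=\bar T$ is enough, and that it follows in one step from stability. With $Q=\bar TG$, it makes the splitting
$$
(I-Q-Q^*)z=\bar T(-Gz)+(I-Q^*)z
$$
a splitting along $R(\bar T)\oplus R(\bar T)^\perp$. The operator on the left is invertible, so $\bar T^\dag$ can be read off from its definition. We need no reverse order law, no Moore--Penrose inverse in the graph norm, no inverse of $I+T^\dag\delta T$, and no separate proof that $R(\bar T)$ is closed or that $\bar T^\dag$ is bounded.

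The ingredients have precedents. The identity $I+\delta TT^\dag=\bar TT^\dag+(I-TT^\dag)$ appears in \cite{DX1}. The invertibility of $I-Q-Q^*$ for an idempotent $Q$ is well known \cite{B,CX2}, and our splitting is a form of the Kerzman--Stein type identity $P_{R(Q)}(Q+Q^*-I)=Q$ (compare \cite{KS}). For the difference $\bar T^\dag-T^\dag$ we keep Wedin's decomposition \cite{W}, and replace the results on gaps by a two-vector argument which is essentially that of Bauschke, Khan and Moursi \cite[Lemma 2]{BKM}. Our contribution is the shorter derivation. Everything used beyond elementary Hilbert space theory is proved below.

\section{Preliminaries}

Throughout, $H$ and $K$ are Hilbert spaces. We write $B(H,K)$ for the bounded operators and $C(H,K)$ for the densely defined closed operators from $H$ to $K$, and $B(H)=B(H,H)$. An operator $T$ has domain $D(T)$, range $R(T)$ and null space $\ker T$. The orthogonal projection onto a closed subspace $M$ is $P_M$.

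For $T\in C(H,K)$ the subspace $\ker T$ is closed, and $Tx$ determines $x$ up to an element of $\ker T$. So the usual definition of $T^\dag$ can be stated as follows.

\begin{definition}
The Moore--Penrose inverse of $T\in C(H,K)$ is the operator $T^\dag$ with domain $R(T)+R(T)^\perp$ given by
\begin{equation}\label{def}
T^\dag(Tx+r)=P_{(\ker T)^\perp}x,\qquad x\in D(T),\quad r\in R(T)^\perp.
\end{equation}
\end{definition}

Directly from (\ref{def}), $\ker T^\dag=R(T)^\perp$, $R(T^\dag)=D(T)\cap(\ker T)^\perp$, and
$$
T^\dag T=P_{(\ker T)^\perp}\ \text{ on } D(T),\qquad TT^\dag=P_{\overline{R(T)}}\ \text{ on } D(T^\dag).
$$
Thus this is the operator of \cite[Definition 2.2]{DX}. If $D(T^\dag)=K$, then $R(T)=R(T)^{\perp\perp}$, so $R(T)$ is closed.

\section{The perturbed Moore--Penrose inverse on Hilbert spaces}

We first derive the expression for $\bar T^\dag$ and then the two bounds.

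Let $T\in C(H,K)$ with $T^\dag\in B(K,H)$. As in \cite{DX}, $D_T$ is the Hilbert space $D(T)$ with the norm $\|x\|_T=(\|x\|^2+\|Tx\|^2)^{1/2}$, and $\|\delta T\|_T$ is the norm of an operator $\delta T\in B(D_T,K)$. Since $\|TT^\dag\|\le1$, the operator $T^\dag$ belongs to $B(K,D_T)$ and has norm at most $(\|T^\dag\|^2+1)^{1/2}$ there. Hence
\begin{equation}\label{eps}
\|\delta TT^\dag\|\le\varepsilon,\qquad\text{where}\quad \varepsilon=\|\delta T\|_T(\|T^\dag\|^2+1)^{1/2}.
\end{equation}

\begin{lemma}\label{idem}
If $E$ is a bounded idempotent on a Hilbert space, then $A=I-E-E^*$ is invertible and $\|A^{-1}\|\le1$.
\end{lemma}
\pf Expanding with $E^2=E$ gives $A^*A=A^2=I+(E-E^*)^*(E-E^*)$. Thus $\|Ax\|\ge\|x\|$ for all $x$. So $A$ is injective with closed range, and $R(A)^\perp=\ker A=\{0\}$.
\epf

\begin{theorem}\label{main}
Let $T\in C(H,K)$ have $T^\dag\in B(K,H)$, let $\delta T\in B(D_T,K)$, and let $\bar T=T+\delta T$, with domain $D(T)$, be closed. Suppose that $W=I+\delta TT^\dag$ is invertible and that $R(\bar T)\cap\ker T^\dag=\{0\}$. Put
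$$
G=T^\dag W^{-1},\qquad Q=\bar TG,\qquad \bar P=I-G\bar T.
$$
Then $\bar T^\dag\in B(K,H)$, so that $R(\bar T)$ is closed, and
\begin{align}
\bar T^\dag&=-P_{(\ker\bar T)^\perp}G(I-Q-Q^*)^{-1}\label{short}\\
&=-P_{(\ker\bar T)^\perp}\big(I+\bar P(I-\bar P-\bar P^*)^{-1}\big)G(I-Q-Q^*)^{-1},\label{long}
\end{align}
where $\bar P^*$ is the adjoint of $\bar P$ in $D_T$.
\end{theorem}
\pf Since $G\in B(K,D_T)$ and $\bar T\in B(D_T,K)$, we have $Q\in B(K)$ and $\bar P\in B(D_T)$. The operator
$$
I-Q=(W-\bar TT^\dag)W^{-1}=(I-TT^\dag)W^{-1}
$$
takes its values in $\ker T^\dag$. So $(I-Q)\bar T=\bar T\bar P$ takes its values in $\ker T^\dag\cap R(\bar T)$, that is,
\begin{equation}\label{inner}
(I-Q)\bar T=\bar T\bar P=0.
\end{equation}
Hence $Q^2=Q\bar TG=Q$ and $\bar P^2=\bar P-G\bar T\bar P=\bar P$. By Lemma \ref{idem}, the inverses in (\ref{short}) and (\ref{long}) exist.

Given $y\in K$, let $z=(I-Q-Q^*)^{-1}y$. Then
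$$
y=\bar T(-Gz)+(I-Q)^*z,
$$
and the last term is orthogonal to $R(\bar T)$ by (\ref{inner}). By (\ref{def}), $y\in D(\bar T^\dag)$ and $\bar T^\dag y=-P_{(\ker\bar T)^\perp}Gz$. This is (\ref{short}), and its right side is bounded. Finally, $P_{(\ker\bar T)^\perp}\bar P=0$ by (\ref{inner}), which gives (\ref{long}).
\epf

\begin{rem}\rm
Formula (\ref{long}) is the expression in \cite[Theorem 3.1]{DX}. The closedness of $\bar T$, assumed there and above, follows from the other hypotheses. Indeed, $\bar T=WT+\delta TP_{\ker T}$ on $D(T)$. Here $WT$ is closed because $W$ is invertible in $B(K)$, and $\|\delta TP_{\ker T}\|\le\|\delta T\|_T$.
\end{rem}

For the bound on $\bar T^\dag-T^\dag$ we need one fact about a pair of subspaces. It is classical (compare \cite[Chapter I, \S6.8]{K}), and the proof is a variant of that of \cite[Lemma 2]{BKM}.

\begin{lemma}\label{pair}
Let $M,N$ be closed subspaces of a Hilbert space with $N\cap M^\perp=\{0\}$, and let $c\ge0$. If $\dist(u,N)\le c\|u\|$ for all $u\in M$, then $\|P_Nw\|\le c\|w\|$ for all $w\in M^\perp$.
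\end{lemma}
\pf Let $u\in M$ be a unit vector and $v=P_Nu$. Then $(u,v)=\|v\|^2$ and $1-\|v\|^2\le c^2$. So for $w\in M^\perp$,
$$
|(w,v)|=\big|\big(w,\,v-\|v\|^2u\big)\big|\le\|w\|\|v\|(1-\|v\|^2)^{1/2}\le c\|w\|\|v\|.
$$
By scaling, $|(w,v)|\le c\|w\|\|v\|$ for all $v\in P_NM$. This subspace is dense in $N$, because its orthogonal complement in $N$ is $N\cap M^\perp$. So the inequality holds for all $v\in N$, and we take $v=P_Nw$.
\epf

\begin{theorem}\label{bounds}
With the hypotheses and notation of Theorem \ref{main},
\begin{enumerate}
\item[$(1)$] $\|\bar T^\dag\|\le\|G\|\le\|(I+\delta TT^\dag)^{-1}\|\|T^\dag\|$;
\item[$(2)$] $\|\bar T^\dag-T^\dag\|\le\dfrac{1+\sqrt5}{2}\|\bar T^\dag\|\|\delta T\|_T(\|T^\dag\|^2+1)^{1/2}$.
\end{enumerate}
\end{theorem}
\pf $(1)$ This is immediate from (\ref{short}) and Lemma \ref{idem}.

$(2)$ We apply Lemma \ref{pair} with $(M,N)=(R(T),R(\bar T))$ and with $(M,N)=(\ker T,\ker\bar T)$. For the ranges, $N\cap M^\perp=\{0\}$ is the stability hypothesis. For the null spaces, let $v\in\ker\bar T\cap(\ker T)^\perp$. Then $v=T^\dag Tv$, so $WTv=\bar Tv=0$, whence $Tv=0$ and $v=0$. The distances are estimated as in \cite[Lemma 3.4]{DX}:
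\begin{alignat*}{2}
\dist(u,R(\bar T))&\le\|u-\bar TT^\dag u\|=\|\delta TT^\dag u\|\le\varepsilon\|u\|,&\quad&u\in R(T),\\
\dist(u,\ker\bar T)&=\|\bar T^\dag\bar Tu\|=\|\bar T^\dag\delta Tu\|\le\|\bar T^\dag\|\|\delta T\|_T\|u\|,&&u\in\ker T.
\end{alignat*}

Now write $y\in K$ as $y=u+r$ with $u\in R(T)$ and $r\perp R(T)$. Put $x=T^\dag y=T^\dag u$, so that $x\perp\ker T$. Lemma \ref{pair} and (\ref{eps}) give
\begin{gather*}
\|P_{R(\bar T)}r\|\le\varepsilon\|r\|,\qquad \|\delta Tx\|\le\varepsilon\|u\|,\\
\|P_{\ker\bar T}x\|\le\|\bar T^\dag\|\|\delta T\|_T\|T^\dag\|\|u\|\le\|\bar T^\dag\|\varepsilon\|u\|.
\end{gather*}
Applying $\bar T^\dag$ to $y=\bar Tx+r-\delta Tx$, we get
$$
\bar T^\dag y-T^\dag y=\bar T^\dag\big(P_{R(\bar T)}r-\delta Tx\big)-P_{\ker\bar T}x.
$$
The two terms on the right are orthogonal. With $\varphi=(1+\sqrt5)/2$, it follows that
$$
\|\bar T^\dag y-T^\dag y\|^2\le\|\bar T^\dag\|^2\varepsilon^2\big((\|r\|+\|u\|)^2+\|u\|^2\big)\le\varphi^2\|\bar T^\dag\|^2\varepsilon^2\|y\|^2.
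$$
The last step uses $\varphi^2(s^2+t^2)-(s+t)^2-t^2=(\varphi s-t)^2/\varphi\ge0$ with $s=\|r\|$, $t=\|u\|$.
\epf

\begin{rem}\rm
Part (2) is \cite[Theorem 3.2(2)]{DX}. Part (1) implies \cite[Theorem 3.2(1)]{DX}, which has $(\|T^\dag\|^2+1)^{1/2}$ in place of $\|T^\dag\|$.

The proof above also repairs a step in the arXiv version of \cite{DX}. Lemma 3.5 there asserts that $M\cap N^\perp=\{0\}$ implies $\|(I-P_N)P_M\|=\|P_M-P_N\|$, and this fails when $M\subsetneq N$. The condition needed is $N\cap M^\perp=\{0\}$, which is the one we verified.
\end{rem}

\section{Application to the equation $Tx=b$}

Let $b,\delta b\in K$ and $\bar b=b+\delta b$. The least squares solutions of minimal norm of $Tx=b$ and $\bar T\bar x=\bar b$ are $T^\dag b$ and $\bar T^\dag\bar b$. Theorem \ref{bounds} controls their distance.

\begin{theorem}\label{ls}
With the hypotheses and notation of Theorem \ref{main}, and $\varepsilon$ as in {\rm(\ref{eps})},
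$$
\|\bar T^\dag\bar b-T^\dag b\|\le\|W^{-1}\|\|T^\dag\|\Big(\|\delta b\|+\frac{1+\sqrt5}{2}\,\varepsilon\|b\|\Big).
$$
\end{theorem}
\pf Write $\bar T^\dag\bar b-T^\dag b=\bar T^\dag\delta b+(\bar T^\dag-T^\dag)b$ and use both parts of Theorem \ref{bounds}.
\epf

\begin{rem}\rm
This is a corrected form of \cite[Theorem 4.2]{DX}. In the arXiv version the coefficient of $\|b\|$ is $\varphi\|W^{-1}\|\varepsilon$, which is too small. For $H=K=\mathbb C$, $T=\delta T=\frac12$, $b=1$ and $\delta b=0$, we have $W=2$ and $\varepsilon=1$, while $\|\bar T^\dag\bar b-T^\dag b\|=1>\varphi/2$.
\end{rem}

\section{Conclusion}

Under the hypotheses of Du and Xue, stability gives $\bar TG\bar T=\bar T$ at once. One orthogonal splitting then gives the boundedness of $\bar T^\dag$, its expression and the estimate $\|\bar T^\dag\|\le\|G\|$. The bound for $\|\bar T^\dag-T^\dag\|$ follows from Wedin's decomposition and one elementary lemma, used once for the ranges and once for the null spaces.

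\end{document}
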